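# Minimax-optimal multi-prompt evaluation of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-prompt evaluation estimates the distribution of a language model's accuracy over $I$ prompt templates and $J$ examples from only $B$ evaluations. Maia Polo et al. (2024) prove that their method, PromptEval, is consistent under a logistic model. They assume that the maximum likelihood estimator is consistent and that $\log I=o(J)$. We give a different procedure that needs neither assumption, and we bound its error uniformly over all quantiles in finite samples. For $d$-dimensional prompt covariates, we show that the minimax error is of order
$$\sqrt{\frac{d\min\{d,\log I\}}{B}}+\sqrt{\frac{\log\min\{I,J\}}{J}},$$
capped at one, whenever $\log I\le cJ$ and $B\le cdJ$. For pools of polynomial size, this rate holds for every budget up to a constant fraction of $IJ$, even with arbitrary example difficulties. Our evaluations are chosen in advance, while the lower bounds allow adaptive sampling.

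## 1 Introduction

The benchmark score of a large language model (LLM) depends on the prompt template. Reporting quantiles over many templates accounts for this, but multiplies the cost of evaluation. PromptEval (Maia Polo et al., 2024) reduces the cost by fitting an item response model to a few evaluations and imputing the rest. Its main theorem shows that each fixed quantile is estimated consistently, as is the whole distribution in the Wasserstein distance $W_1$.

That theorem does not say how many evaluations are needed, because consistency of the maximum likelihood estimator is among its hypotheses. This hypothesis is restrictive. With one free parameter and boundedly many evaluations per example, the estimator is in general inconsistent (Ghosh, 1995). We determine the budget that the problem requires.

We contribute the following:

- A finite-sample bound for all quantiles at once, with no assumption on the example difficulties (Theorem 1(i)).
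- For bounded difficulties, a bound that removes the restriction on the number of prompts. With fixed $d$, consistency needs only $B,J\to\infty$ (Theorem 1(ii)).
- Matching lower bounds for adaptive procedures. The budget-dependent term is unavoidable even for the median alone (Theorem 2 and Corollary 3).

### 1.1 Related work

**Distributions of means** Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of many coins. Liu (2027) proves that the minimax $W_1$ error with $B$ measurements is of order $B^{-1/3}$. These results use no covariates, and $W_1$ does not control individual quantiles. Wang et al. (2022) estimate quantiles under local regularity conditions. Our pool may have arbitrary gaps and isolated extremes.

**Item response theory** Pairing responses eliminates the example difficulty in the model of Rasch (1960). Yang and Ma (2024) use pairing to obtain entrywise parameter bounds, and Jun et al. (2021) give fixed-design bounds for logistic regression. For us, parameter estimation is a preliminary step, since the scores also depend on the unknown difficulties. Davezies et al. (2021) study the related problem of average effects in panel logit models, which are generally only partially identified at a fixed panel length.

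**Adaptive lower bounds** Feige et al. (1994) showed that the majority of $n$ noisy bits costs order $n\log n$ queries. Lemma 7 is a version of this that is uniform in the noise level. The top quantile is related to best-arm identification (Maiti et al., 2026) and optimal-value estimation (arXiv:2612.11476) in linear bandits. Lemma 8 is a statement of the latter type, and we claim no priority for it in isolation. Its proof adapts soft covering (Wyner, 1975).

## 2 Problem statement

Let $Y_{ij}\in\{0,1\}$ indicate a correct answer to example $j\in[J]$ under template $i\in[I]$, where $I\ge2$. The score of template $i$ is $S_i=J^{-1}\sum_jY_{ij}$. Let $F$ be the empirical distribution of the scores, with quantile function $Q(p)=S_{(\lceil pI\rceil)}$.

A *procedure* reveals at most $B\ge1$ entries of $Y$, possibly adaptively and at random. It returns a distribution $\hat F$ with quantile function $\hat Q$. Our loss is
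$$W_\infty(F,\hat F)=\sup_{0<p\le1}|\hat Q(p)-Q(p)|.$$
It dominates both $W_1(F,\hat F)$ and the error at each quantile.

## 3 Performance distribution and quantiles estimation

### 3.1 The correctness model

Each template has known covariates $x_i\in\mathbb R^d$, where without loss of generality $d\le I$. The entries of $Y$ are independent, with
$$\Pr(Y_{ij}=1)=\sigma(\theta_i-\beta_j),\qquad \theta_i=\psi^\top x_i,\qquad \sigma(u)=\frac1{1+e^{-u}}.\tag{1}$$
Both $\psi$ and $\beta$ are unknown. The procedure is given a bound $R\ge1$ on $\max_i|\theta_i|$. Define
$$t_i=\theta_i-\theta_1,\qquad b_j=\beta_j-\theta_1,\qquad G(\tau)=\frac1J\sum_j\sigma(\tau-b_j).$$
Then $\mathbb ES_i=G(t_i)$. We estimate the contrasts $t_i$, then the link $G$, and then the quantiles.

### 3.2 The estimator

First put the examples in uniformly random order.

**Step 1: contrasts.** Lemma 1 builds, from the covariates alone, a graph of maximum degree at most four on $n=\min\{I,2d+2\}$ templates. It also gives weights $v_{ie}$ such that $t_i=\sum_ev_{ie}\Delta_e$, where $\Delta_e=\theta_a-\theta_{a'}$ for the edge $e=(a,a')$.

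Colour the edges greedily with seven colours, so that adjacent edges differ. Give each colour its own block of
$$m=\lfloor\min\{B/(8n),\,J/7\}\rfloor$$
consecutive examples. For each edge, evaluate both endpoints on the block of its colour. Let $N_e^+$ and $N_e^-$ count the outcomes $(1,0)$ and $(0,1)$. Write $H_k=\sum_{l=1}^k1/l$, and let $[\cdot]_z$ denote clipping to $[-z,z]$. Set
$$\hat\Delta_e=\big[H_{N_e^+}-H_{N_e^-}\big]_{2R+1},\qquad \hat t_i=\Big[\sum_ev_{ie}\hat\Delta_e\Big]_{2R}.$$
If $m=0$, our bounds are trivial and any distribution on $[0,1]$ may be returned. We assume $m\ge1$ from now on.

**Step 2: the link.** Let $n_0=\min\{B/4,J\}$ and $r_*=\min\{I,\lfloor\sqrt{n_0}\rfloor\}$. For each $r\le r_*$, evaluate template $r$ on the first $n_r=\lfloor n_0/r^2\rfloor$ examples. Define
$$\alpha(u,y)=e^{uy-\max\{u,0\}},\qquad A_{rj}(\tau;t)=\alpha(\tau-t_r,Y_{rj})\prod_{s<r}\big(1-\alpha(\tau-t_s,Y_{sj})\big),$$
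$$\tilde G(\tau)=\frac1{n_1}\sum_{j\le n_1}Y_{1j}+\sum_{r=2}^{r_*}\frac1{n_r}\sum_{j\le n_r}(Y_{rj}-Y_{1j})\,A_{rj}(\tau;\hat t).\tag{2}$$

This formula comes from rejection sampling. If $Y_{rj}$ is accepted with probability $\alpha(\tau-t_r,Y_{rj})$, the accepted value has mean $\sigma(\tau-b_j)$, whatever $b_j$ is. The weight $A_{rj}$ is the probability that template $r$ is the first one accepted.

**Step 3: quantiles.** There are two outputs.

- The *plug-in output* is the empirical distribution of the values $\tilde G(\hat t_i)$, clipped to $[0,1]$.
- For the *simulated output*, choose $\hat b\in[-2R,2R]^J$ to minimize $\sup_{\tau\in\mathbb R}|J^{-1}\sum_j\sigma(\tau-\hat b_j)-\tilde G(\tau)|$. Draw independent $Y^*_{ij}\sim\mathrm{Bernoulli}(\sigma(\hat t_i-\hat b_j))$ and return the empirical distribution of the row means of $Y^*$.

The number of evaluations is at most $4nm+n_0\pi^2/6\le B$.

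Several known devices appear here. Step 1 uses volumetric spanners (Bhaskara et al., 2023), expander comparison graphs (Shah et al., 2016), and harmonic-number estimates of logarithms (Cook et al., 1974). Step 2 adapts the two-coin Bernoulli factory (Gonçalves et al., 2017), with a multilevel allocation (Giles, 2008).

## 4 Theoretical guarantees

Write $L=\min\{d,\log(2I)\}$ and $\ell=\log(2\min\{I,J\})$. Our first condition leaves the difficulties unrestricted.

**Condition 1.** Model (1) holds and $\max_i|\theta_i|\le R$.

The second is needed only for the simulated output.

**Condition 2.** $\max_j|\beta_j|\le R$.

**Theorem 1.** There is a constant $C_R$, depending only on $R$, such that the following hold for all $I,J,d,B$ and all covariates.

(i) Under Condition 1, the plug-in output satisfies
$$\mathbb EW_\infty(F,\hat F)\le C_R\Big(\sqrt{dL/B}+\sqrt{\log(2I)/J}\Big).$$

(ii) Use the plug-in output if $I\le J$ and the simulated output otherwise. Under Conditions 1 and 2,
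$$\mathbb EW_\infty(F,\hat F)\le C_R\Big(\sqrt{dL/B}+\sqrt{(L+\ell)/J}\Big).$$

Maia Polo et al. (2024) work with bounded covariates, fixed true parameters, and $B,J\to\infty$. Both of our conditions then hold. Part (ii) gives their two conclusions for our estimator, uniformly in $p$, at rate $B^{-1/2}+\sqrt{\log J/J}$ and for any growth of $I$. If $R$ is unknown, letting it grow slowly enough preserves consistency.

Simulation is what permits arbitrarily large pools. If all logits are zero and $I/2^J\to\infty$, every expected score is $1/2$, yet $Q(1)=1$ with probability tending to one.

For the lower bounds, define
$$\mathfrak M=\sup_{x_1,\dots,x_I\in\mathbb R^d}\ \inf_{\text{procedures}}\ \sup_{\psi,\beta}\ \mathbb EW_\infty(F,\hat F),$$
where $(\psi,\beta)$ ranges over Conditions 1 and 2 with $R=1$.

**Theorem 2.** There are absolute constants $c_0,c,C>0$ such that the following hold when $\log(2I)\le c_0J$, even if $\beta=0$ is known.

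(i) $\mathfrak M\ge c\min\{1,\sqrt{dL/B}\}-C\sqrt{L/J}$. This remains true for the loss $|\hat Q(1/2)-Q(1/2)|$.

(ii) For each $\kappa\ge1$ there is $c_\kappa>0$ such that $B\le c_\kappa J\min\{I,J^\kappa\}$ implies $\mathfrak M\ge c_\kappa\sqrt{\ell/J}$.

**Corollary 3.** Let $\log(2I)\le c_0J$. Suppose that either

- (a) $B\le c'dJ$, for a small absolute constant $c'$; or
- (b) $I\le J^\kappa$ and $B\le c_\kappa IJ$.

Then
$$\mathfrak M\asymp\min\Big\{1,\ \sqrt{dL/B}+\sqrt{\ell/J}\Big\}.$$
In case (b) the constants depend on $\kappa$, and the rate is the same without Condition 2.

Theorems 1(i) and 2(i) also identify the condition that replaces maximum likelihood consistency. When $\log I=o(J)$, the worst-case error can be made to vanish **if and only if $B/(dL)\to\infty$**. All proofs are in Appendix B.

## 5 Conclusion

Under the logistic model, the number of evaluations needed to estimate every performance quantile scales with $d\min\{d,\log I\}$. The median alone can require this budget. In the regimes of Corollary 3, neither adaptive sampling nor knowledge of the example difficulties improves the rate. Appendix A lists the limitations.

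## A Limitations

The guarantees rely on model (1). They concern the procedure of Section 3, whose sampling design and estimator differ from those of PromptEval. We have not optimized $C_R$ or the running time, and we report no experiments. Optimality is proved for $W_\infty$ and worst-case covariates. We do not claim it for $W_1$ or outside the regimes of Corollary 3.

## B Theoretical results

### B.1 Proof of Theorem 1

In this subsection, constants may depend on $R$. Put
$$\delta=\max_i|\hat t_i-t_i|\le4R,\qquad g=J^{-1}\sum_je^{-|\beta_j|}\le1.$$
By (1), two distinct templates disagree on example $j$ with probability between $ce^{-|\beta_j|}$ and $Ce^{-|\beta_j|}$.

**Lemma 1.** The graph and weights of Step 1 exist, with $\|v_i\|_2$ bounded by an absolute constant.

*Proof.* Let $\tilde x_i=(1,x_i)$. We first find a set $\mathcal A$ of $n$ templates such that every $\tilde x_i$ equals $\sum_{a\in\mathcal A}w_{ia}\tilde x_a$ with $\|w_i\|_2\le1$. For $i\in\mathcal A$, a coordinate vector works, so assume $n=2d+2<I$.

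Work in the span of the $\tilde x_i$, and choose $\mathcal A$ to maximize the determinant of $M=\sum_{a\in\mathcal A}\tilde x_a\tilde x_a^\top$. Fix $i\notin\mathcal A$. The numbers $h_a=\tilde x_a^\top(M+\tilde x_i\tilde x_i^\top)^{-1}\tilde x_a$, for $a\in\mathcal A\cup\{i\}$, sum to at most $d+1$. Deleting $a$ from this set multiplies the determinant by $1-h_a$. By maximality, $h_i$ is the smallest of these numbers, so $h_i\le1/2$. The weights $w_{ia}=\tilde x_a^\top M^{-1}\tilde x_i$ therefore satisfy $\|w_i\|_2^2=h_i/(1-h_i)\le1$.

On $\mathcal A$, take a graph of maximum degree at most four whose Laplacian has spectral gap at least an absolute $\lambda>0$. Such graphs exist for all large $n$ (Friedman, 2008), and paths serve for the remaining $n$. Let $\nabla$ be its edge-by-vertex incidence matrix, and put $v_i=\nabla(\nabla^\top\nabla)^+(w_i-w_1)$. The entries of $w_i-w_1$ sum to zero. Hence $\sum_ev_{ie}\Delta_e=t_i$ and $\|v_i\|_2^2\le4/\lambda$. ∎

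**Lemma 2.** Let $N\ge1$, $|\Delta|\le2R$, $X\sim\mathrm{Bin}(N,\sigma(\Delta))$, and $\hat\Delta=[H_X-H_{N-X}]_{2R+1}$. Then $|\mathbb E\hat\Delta-\Delta|\le Ce^{-cN}$, and $\hat\Delta-\mathbb E\hat\Delta$ is sub-Gaussian with variance proxy $C/N$.

*Proof.* Let $p=\sigma(\Delta)$ and $q=1-p$. We have
$$\mathbb EH_X=\int_0^1\frac{1-(q+pz)^N}{1-z}\,dz=\sum_{k=1}^N\frac{1-q^k}k.$$
So $H_X-H_{N-X}$ has mean $\sum_{k\le N}(p^k-q^k)/k$, which is within $Ce^{-cN}$ of $\log(p/q)=\Delta$.

Since $H_k-\log k$ is within $O(1/k)$ of Euler's constant, there is $\eta>0$ such that
$$|H_X-H_{N-X}-\Delta|\le C(|X/N-p|+1/N)\quad\text{when }|X/N-p|\le\eta.$$
For small $\eta$ and large $N$, clipping is inactive on this event. It therefore changes the mean by at most $2Ne^{-2\eta^2N}$, by Hoeffding's inequality. Small $N$ are absorbed into $C$. Finally, $\hat\Delta$ is bounded, so $|\hat\Delta-\Delta|\le C(|X/N-p|+1/N)$ always holds. This gives the sub-Gaussian bound. ∎

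**Lemma 3.** Under Condition 1, $g\,\mathbb E\delta\le C\sqrt{L/m}$.

*Proof.* Fix a large constant $C_1$. If $gm\le C_1L$, the claim follows from $g\delta\le4R\sqrt g$. Assume $gm>C_1L$.

Let $N_e=N_e^++N_e^-$, and let $\pi_{ej}$ be the probability that the endpoints of $e$ disagree on example $j$. The block used by $e$ is a uniform $m$-subset, so Maclaurin's inequality gives
$$\mathbb Ee^{-N_e}\le\Big(1-(1-e^{-1})J^{-1}\textstyle\sum_j\pi_{ej}\Big)^m\le e^{-2cgm}.$$
Thus all $N_e\ge cgm$, except with probability at most $2ne^{-cgm}$.

Distinct edges use disjoint entries of $Y$. Given a disagreement, the outcome $(1,0)$ has probability $\sigma(\Delta_e)$ on every example. So, given the order of the examples and all disagreement indicators, the $N_e^+$ are independent $\mathrm{Bin}(N_e,\sigma(\Delta_e))$ variables.

Let $\xi$ be the vector of conditionally centred estimates $\hat\Delta_e$, and suppose all $N_e\ge cgm$. By Lemmas 1 and 2, the conditional mean of $\max_i|v_i^\top\xi|$ is at most $C\sqrt{\log(2I)/(gm)}$. By Cauchy–Schwarz it is also at most $C\sqrt{n/(gm)}$. Adding the bias and the exceptional event gives
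$$\mathbb E\delta\le C\sqrt{L/(gm)}+Cne^{-cgm}.$$
Since $\log n\le2L$, the last term is at most $C/\sqrt{gm}$ when $C_1$ is large. Multiply by $g$ and use $g\le1$. ∎

**Lemma 4.** Under Condition 1,
$$\mathbb E\max_i|\tilde G(\hat t_i)-G(t_i)|\le C(g\,\mathbb E\delta+n_0^{-1/2}).$$
If Condition 2 also holds and $I>J$, the same bound holds for $\mathbb E\sup_{\tau\in\mathbb R}|\tilde G(\tau)-G(\tau)|$.

*Proof.* We use the following consequence of the law of total variance. If $Z_j$ is a function of column $j$, then the average of the $Z_j$ over a uniform $k$-subset has variance at most $\max_j\mathbb EZ_j^2/k$. Note also that $n_r\ge n_0/(2r^2)$.

Let $G^\circ$ be (2) with the true $t$ in place of $\hat t$, and let $f_r$ be its $r$th term. The term $f_1$ does not depend on $\tau$ and has variance at most $1/n_1$.

*Bias.* Multiplying the law of $Y_{rj}$ by $\alpha(\tau-t_r,y)$ gives a measure proportional to $e^{(\tau-b_j)y}$. By independence across templates, $\mathbb E[Y_{rj}A_{rj}]=\sigma(\tau-b_j)\,\mathbb EA_{rj}$. Put
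$$\Pi_j=\prod_{r\le r_*}\big(1-\alpha(\tau-t_r,Y_{rj})\big)=1-\sum_{r\le r_*}A_{rj}.$$
Then $Y_{1j}+\sum_{r\ge2}(Y_{rj}-Y_{1j})A_{rj}=\sum_{r\ge1}Y_{rj}A_{rj}+Y_{1j}\Pi_j$. Hence
$$|\mathbb EG^\circ(\tau)-G(\tau)|\le\max_j\mathbb E\Pi_j.\tag{3}$$

*The range $|\tau|\le2R$.* Each factor $1-\alpha$ is at most $\rho=1-e^{-4R}$, and $\alpha$ is 1-Lipschitz in $u$. So for $r\ge2$ we have $A_{rj}\le\rho^{r-1}$, and $A_{rj}$ is $2r\rho^{r-2}$-Lipschitz in $(\tau,t)\in[-2R,2R]^{I+1}$ for the sup norm. It follows that
$$\mathbb E\sup_{|\tau|\le2R}|f_r-\mathbb Ef_r|\le\mathbb E|f_r(0)-\mathbb Ef_r(0)|+\int_{-2R}^{2R}\mathbb E|f_r'-\mathbb Ef_r'|\le\frac{Cr\rho^r}{\sqrt{n_r}}.\tag{4}$$

Let $D_r=n_r^{-1}\sum_{j\le n_r}|Y_{rj}-Y_{1j}|$, so that $\mathbb ED_r\le Cg$. Replacing $t$ by $\hat t$, and moving $\tau$ by at most $\delta$ within this range, changes $f_r$ by at most $2r\rho^{r-2}\delta D_r$. Without any independence between Steps 1 and 2,
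$$\mathbb E[\delta D_r]\le\mathbb E\delta\,\mathbb ED_r+4R\,\mathbb E|D_r-\mathbb ED_r|\le Cg\,\mathbb E\delta+Cn_r^{-1/2}.\tag{5}$$

Summed over $r$, these errors total at most $C(g\,\mathbb E\delta+n_0^{-1/2})$. If $r_*=\lfloor\sqrt{n_0}\rfloor$, the bias (3) is at most $\rho^{r_*}\le Cn_0^{-1/2}$. If $r_*=I$, it vanishes at each $\tau=t_i$, because $\alpha(0,\cdot)=1$. This proves the first claim. When $I>J$ we have $r_*=\lfloor\sqrt{n_0}\rfloor$, so it also proves the second claim on this range.

*The range $\tau\ge2R$, under Condition 2.* Now $g\ge e^{-R}$, and $\alpha(\tau-z,1)=1$ for all $|z|\le2R$. Thus $A_{rj}$ vanishes, for both $t$ and $\hat t$, unless $Y_{1j}=\dots=Y_{r-1,j}=0$. This event has probability at most $q^{r-1}$, where $q=\sigma(2R)$. On it, $A_{rj}$ is at most one, is $r$-Lipschitz in $t$, and satisfies $|\partial_\tau A_{rj}|\le re^{2R-\tau}$.

Integrating over $[2R,\infty)$ as in (4) bounds the fluctuation of $f_r$ by $Crq^{r/2}n_r^{-1/2}$. Replacing $t$ by $\hat t$ costs at most $r\delta D_r'$, where $D_r'$ is the sample frequency of the event. As in (5), $\mathbb E[\delta D_r']\le Cq^{r/2}(\mathbb E\delta+n_r^{-1/2})$. The bias (3) is at most $q^{r_*}$. Summing over $r$ proves the claim here, and the range $\tau\le-2R$ is symmetric. ∎

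**Lemma 5.** Let $X$ and $X'$ be sums of $J$ independent Bernoulli variables, with logits $(a_j)$ and $(a_j')$ respectively. Suppose that $|\sum_j\sigma(a_j+u)-\sum_j\sigma(a_j'+u)|\le v$ for all $u\in\mathbb R$. Then $X$ and $X'$ can be coupled so that $|X-X'|\le v+3$.

*Proof.* Such a sum has a log-concave law, and each of its modes is within one of its mean (Darroch, 1964). Adding $u$ to all the logits multiplies $\Pr(X=s)$ by $e^{us}$, up to normalization. The new mean is $\mu(u)=\sum_j\sigma(a_j+u)$.

For $1\le s\le J$, put $u_s=\log\{\Pr(X=s-1)/\Pr(X=s)\}$, and define $u_s'$ likewise from $X'$. At $u=u_s$, the value $s$ is a mode, so $|\mu(u_s)-s|\le1$. The analogous bound holds for $X'$. With $k=\lceil v\rceil+2$ and $s+k\le J$, we obtain
$$\mu(u_s')\le s+1+v\le s+k-1\le\mu(u_{s+k}).$$
Hence $u_s'\le u_{s+k}$. This says that $\Pr(X'+k=y)/\Pr(X=y)$ is nondecreasing in $y$, so $X'+k$ stochastically dominates $X$. By symmetry, $X+k$ dominates $X'$. The quantile coupling realizes both inequalities. ∎

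**Lemma 6.** Under Conditions 1 and 2, there are deterministic $\nu_k$ with $\mathbb E\max_k|S_{(k)}-\nu_k|\le C\sqrt{\log(2J)/J}$.

*Proof.* Let $X_i=JS_i+U_i$, where the $U_i$ are independent and uniform on $[0,1]$, and let $X_i^{-j}=\sum_{l\ne j}Y_{il}$. We use tensorization of entropy and the logarithmic Sobolev inequalities for the uniform law and for Bernoulli laws bounded away from 0 and 1 (Ledoux, 2001, Chapter 5). For Lipschitz $f$, they give
$$\mathrm{Ent}\,f(X_i)^2\le C\,\mathbb Ef'(X_i)^2+C\sum_j\mathbb E\big(f(X_i^{-j}+1+U_i)-f(X_i^{-j}+U_i)\big)^2.$$
Each square is at most $\int_0^2f'(X_i^{-j}+z)^2\,dz$. The density of $Y_{ij}+U_i$ is bounded below on $[0,2]$, so the right side is at most $CJ\,\mathbb Ef'(X_i)^2$.

This inequality tensorizes over $i$, and order statistics are 1-Lipschitz. By Herbst's argument, $X_{(k)}/J$ is sub-Gaussian about its mean $\nu_k\in[0,2]$, with variance proxy $C/J$.

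Group the ranks by the value of $\lfloor J\nu_k\rfloor$. By monotonicity, the deviation at any rank exceeds the larger deviation at the two ends of its group by at most $1/J$. There are at most $4J+2$ such ends. The sub-Gaussian maximal inequality and $|X_{(k)}/J-S_{(k)}|\le1/J$ finish the proof. ∎

**Proof of Theorem 1 (Part 1).** The definitions of $m$ and $n_0$ give
$$\sqrt{L/m}+n_0^{-1/2}\le C\big(\sqrt{dL/B}+\sqrt{L/J}\big).\tag{6}$$
By Lemmas 3 and 4, this bounds $\mathbb E\max_i|\tilde G(\hat t_i)-\mathbb ES_i|$ up to a constant. Hoeffding's lemma gives $\mathbb E\max_i|S_i-\mathbb ES_i|\le\sqrt{\log(2I)/(2J)}$. Neither clipping nor sorting increases the sup-norm error, and $L\le\log(2I)$. ∎

**Proof of Theorem 1 (Part 2).** Part 1 covers $I\le J$, so let $I>J$. Put $\hat G(\tau)=J^{-1}\sum_j\sigma(\tau-\hat b_j)$. The true $b$ is feasible in Step 3, and $G$ is $1/4$-Lipschitz. Hence, for every $i$,
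$$\sup_u|\hat G(\hat t_i+u)-G(t_i+u)|\le\eta:=2\|\tilde G-G\|_\infty+\delta/4.$$

Condition on $Y$ and on the order of the examples, and apply Lemma 5 independently to each row. The simulated scores are then coupled, to within $\eta+3/J$ in every coordinate, with a vector $S'$ that has the unconditional law of $S$. Applying Lemma 6 to both $S$ and $S'$ gives
$$\mathbb EW_\infty(F,\hat F)\le\mathbb E\eta+3/J+C\sqrt{\log(2J)/J}.$$
Since $g\ge e^{-R}$, Lemmas 3 and 4 and (6) bound $\mathbb E\eta$ as required. ∎

### B.2 Proof of Theorem 2

Set $\beta=0$. Revealing a new entry of row $i$ then returns a fresh $\mathrm{Bernoulli}(\sigma(\theta_i))$ draw. The next two lemmas allow any $B$ adaptive draws of this kind. The *transcript* includes the procedure's random seed, and $T_i$ is the number of draws from row $i$. Additional rows with known logits carry no information.

**Lemma 7.** Consider $2h$ rows with logits $\pm\varepsilon$, where $0<\varepsilon\le1$. Under prior 0 the positive rows form a uniform $h$-subset, and under prior 1 a uniform $(h+1)$-subset. There are absolute constants $h_0,a_1>0$ such that, if $h\ge h_0$ and $\varepsilon^2B\le a_1h\log h$, the two transcript laws have total variation at most $1/2$.

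*Proof.* Let $\mathcal S$ be a uniform $h$-subset, and let $a$ be uniform outside it. The positive set is $\mathcal S$ under $P_0$ and $\mathcal S\cup\{a\}$ under $P_1$. Let $\Lambda_i$ be $\varepsilon$ times the running number of ones minus zeros in row $i$. The likelihood ratio for $\mathcal S$ and the transcript is $Z=h^{-1}\sum_{i\notin\mathcal S}e^{\Lambda_i}$.

Let $\Lambda_i^*$ be $\Lambda_i$ frozen when it first reaches or exceeds $\frac12\log h$. Under $P_0$ and given $\mathcal S$, the processes $e^{\Lambda_i^*}$, $i\notin\mathcal S$, are mean-one martingales bounded by $e\sqrt h$. They are orthogonal, because only one moves at each step. Their average therefore has variance at most $e/\sqrt h$. Discarding the frozen terms and changing measure at the freezing times gives
$$\mathrm{TV}\le\mathbb E_0(1-Z)_+\le\sqrt e\,h^{-1/4}+P_1(a\text{ is frozen}).$$

Under $P_1$, given the positive set and the transcript, $a$ is uniform on the positive set. So $\mathbb E_1T_a\le B/h$. Each increment of $\Lambda_a$ has mean in $[0,\varepsilon^2/2]$ and variance at most $\varepsilon^2$. By Doob's inequality,
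$$\mathbb E_1\max\Lambda_a\le\varepsilon^2B/(2h)+2\varepsilon\sqrt{B/h}.$$
Markov's inequality bounds the freezing probability by $a_1+4\sqrt{a_1/\log h}$. Take $a_1$ small and $h_0$ large. ∎

**Lemma 8.** There are absolute constants $D_0,a_2>0$ with the following property. Let $D\ge D_0$, $D^5\le N\le e^{D/100}$, and $\varepsilon^2B\le a_2D\log N$. Then there are $x_1,\dots,x_N\in\mathbb R^D$ and two priors on $\psi$ such that:

- all logits lie in $[-2\varepsilon,2\varepsilon]$;
- the largest logit is at most $\varepsilon/4$ under prior 0 and at least $\varepsilon/2$ under prior 1;
- the two transcript laws have total variation at most $1/2$.

*Proof.* Let $\gamma$ be the standard Gaussian law on $\mathbb R^D$. We choose $u_1,\dots,u_N$, with empirical law $\gamma_N$, such that $D/2\le\|u_s\|^2\le2D$ for all $s$ and
$$\sup_{\deg f\le2}|\gamma_N(f>0)-\gamma(f>0)|\le CD/\sqrt N.\tag{7}$$
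Independent draws from $\gamma$ have both properties with positive probability. Indeed, each norm bound fails with probability at most $2e^{-0.09D}$. The sets in (7) have VC dimension $O(D^2)$, and the expected discrepancy of a class of VC dimension $k$ is $O(\sqrt{k/N})$ (Vershynin, 2018, §8.3).

Put $x_s=u_s/D$ and $\psi=\varepsilon u$. Prior 1 takes $u\sim\gamma_N$, and the norm bounds give its stated properties. If $u\sim\gamma$, all logits lie in $[-\varepsilon/4,\varepsilon/4]$ except with probability $2Ne^{-D/64}\le0.1$. Prior 0 is $\gamma$ conditioned on this event. It therefore suffices to show that the transcript laws $P_0$ under $\gamma$ and $P_1$ under $\gamma_N$ have total variation at most $0.4$.

A standard logistic variable can be written as $VZ$, where $Z$ is standard normal and $V/2$ is independent with the Kolmogorov law (Andrews and Mallows, 1974). In particular, $\mathbb EV^{-2}<\infty$. Let each draw from row $i$ reveal $(V,\theta_i+VZ)$ for fresh $V$ and $Z$. The sign of the second coordinate reproduces the Bernoulli draw, so this can only increase the total variation.

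Under $P_0$, the posterior of $u$ is now Gaussian with precision $\mathrm{Id}+M$. Here $M=\varepsilon^2\sum_kx_{i_k}x_{i_k}^\top/V_k^2$, and $i_k$ is the row chosen at step $k$. Let $\pi$ be the posterior density with respect to $\gamma$. The Gaussian entropy formula gives
$$\mathbb E_0\log\pi(u)=\tfrac12\mathbb E_0\log\det(\mathrm{Id}+M)\le\tfrac12\mathbb E_0\operatorname{tr}M\le C\varepsilon^2B/D.$$
The negative part of $\log\pi(u)$ has mean at most $1/e$. With $K=N^{1/4}$, Markov's inequality gives $P_0(\pi(u)>K)\le Ca_2+4/\log N$.

The likelihood ratio of the transcript is $dP_1/dP_0=\int\pi\,d\gamma_N$. For every transcript, $\log\pi$ is quadratic. Integrating (7) over the level sets $\{\pi>z\}$, $0<z<K$, yields
$$\int\pi\,d\gamma_N\ge\int\min\{\pi,K\}\,d\gamma-\frac{CKD}{\sqrt N}\ge1-\int_{\pi>K}\pi\,d\gamma-CD^{-1/4}.$$
Thus $\mathrm{TV}(P_0,P_1)\le P_0(\pi(u)>K)+CD^{-1/4}$. This is at most $0.4$ for small $a_2$ and large $D_0$. ∎

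**Proof of Theorem 2 (Part 1).** Take $c_0\le1/400$. Let $\varepsilon=a_0\min\{1,\sqrt{dL/B}\}$ with $a_0\le1/8$, so that $\varepsilon^2B\le a_0^2dL$.

We use a block of $N\le I/2$ rows, with $\log(2N)\le L$ and logits in $[-1/4,1/4]$, and a rank $h\le N$. Of the other rows, $\lceil I/2\rceil-h$ have covariate $-e_d$ and the rest have covariate $e_d$, where $e_d$ is the last coordinate vector. We always take $\psi_d\in[3/4,1]$.

All scores are within $1/20$ of their means, except with probability $2Ie^{-J/200}\le e^{-J/400}$. On that event $Q(1/2)$ is the $h$th smallest score in the block, because $\sigma(3/4)-\sigma(1/4)>1/10$. If $\vartheta$ denotes the $h$th smallest logit in the block, it follows that
$$\mathbb E|Q(1/2)-\sigma(\vartheta)|\le\sqrt{\log(2N)/(2J)}+e^{-J/400}\le C\sqrt{L/J}.\tag{8}$$

Fix a large absolute $d_0$, and then take $a_0$ small. There are three cases.

- *If $d\le d_0$,* use $N=h=1$ with covariate $e_d/4$, and compare $\psi=e_d$ with $\psi=(1-\varepsilon)e_d$. The Kullback–Leibler divergence between the transcripts is at most $B\varepsilon^2/8\le a_0^2d_0^2/8$, so Pinsker's inequality applies.
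- *If $d>d_0$ and $I\le d^6$,* use $h=\lfloor d/4\rfloor$, $N=2h$ and covariates $e_1,\dots,e_{2h}$, with $\psi_d=1$. Since $L\le7\log d$, Lemma 7 applies. It gives $\vartheta=-\varepsilon$ under prior 0 and $\vartheta=\varepsilon$ under prior 1.
- *If $d>d_0$ and $I>d^6$,* use the first $D=d-1$ coordinates, with $\psi_d=1$ and $h=N=\lfloor\min\{I/2,e^{D/100}\}\rfloor$. Then $N\ge D^5$ and $\log N\ge L/C$, so Lemma 8 applies.

In each case, two admissible priors separate $\vartheta$ by at least $\varepsilon/4$, and their transcript laws have total variation at most $1/2$. By Le Cam's testing bound, every estimator of $\sigma(\vartheta)$ has worst-case mean absolute error at least a constant times $\varepsilon$. Subtracting (8) proves the claim. ∎

After decreasing $c_0$, the subtracted term can be absorbed when $B/(dJ)$ is small. So there is an absolute $c'>0$ such that
$$B\le c'dJ\quad\Longrightarrow\quad\mathfrak M\ge\tfrac c2\min\{1,\sqrt{dL/B}\}\ge\sqrt{L/J}.\tag{9}$$

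**Proof of Theorem 2 (Part 2).** Let $N=\min\{I,\lfloor J^\kappa\rfloor\}$, so that $\ell\le\log(2N)$. If $N$ is bounded in terms of $\kappa$, then (9) gives the claim for small $c_\kappa$. We may therefore let $N\to\infty$. Every $o(1)$ below is uniform over procedures and over $I,J,B$.

Put $\eta=1/(3\kappa)$ and $f=\eta/16$, and choose $c_\kappa$ so that $B\le fNJ$. Split $N$ *active* rows evenly into $K=\lceil N^\eta\rceil$ groups. Give group $k$ the logit $k/K$, and give all other rows the logit $-1$. One covariate suffices for this.

Let $p_k=\sigma(k/K)$ and $s_k^2=p_k(1-p_k)/J$. The $p_k$ are at least $cJ^{-1/3}$ apart, while the active scores deviate from their means by $O_P(\sqrt{\log J/J})$ uniformly. Hence, with probability $1-o(1)$, the groups occupy consecutive ranks above all other rows. The maximum of group $k$ is then a fixed quantile of $F$. Let $\hat q_k$ be the estimate of that quantile.

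We use Cramér's moderate deviation estimate. Uniformly for $p\in[1/2,3/4]$, if $z\to\infty$ and $z=o(j^{1/6})$, then
$$\Pr\big(\mathrm{Bin}(j,p)\ge jp+z\sqrt{jp(1-p)}\big)=e^{-(1+o(1))z^2/2}.$$
Set $z_1^2=2(1-3\eta/4)\log N$ and $z_2^2=2(1-\eta/2)\log N$. Call group $k$ *low* if $\hat q_k\le p_k+(z_1+z_2)s_k/2$.

*Suppose fewer than half the groups are low.* By a union bound, the maximum of a given group reaches $p_k+z_1s_k$ with probability at most $N^{-\eta/4+o(1)}$. Outside an event of probability $o(1)$, fewer than half the groups do so. Some group that is not low then has error at least $(z_2-z_1)s_k/2$.

*Suppose at least half the groups are low.* Call an active row *open* if $T_i\le4fJ$ and the centred sum of its revealed entries is at least $-\sqrt J(\log N)^{1/4}$. At most $N/4$ rows violate the first requirement. The centred sum is a martingale with second moment at most $J/4$, so only $o_P(N)$ rows violate the second. Outside an event of probability $o(1)$, the low groups therefore contain at least $N/8$ open rows.

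Given the transcript, the unrevealed entries are independent with their original laws. Each open row of group $k$ thus reaches $p_k+z_2s_k$, independently, with probability at least
$$N^{-(1-\eta/2)/(1-4f)+o(1)}.$$
Since $(1-\eta/2)/(1-4f)<1$, some open row in a low group does so with conditional probability $1-o(1)$. The error is again at least $(z_2-z_1)s_k/2$.

Combining the two cases, $W_\infty(F,\hat F)\ge c_\kappa\sqrt{\log N/J}$ with probability $1-o(1)$. Decreasing $c_\kappa$ gives the claim. ∎

### B.3 Proof of Corollary 3

In case (a), $L/J\le dL/B$, so Theorem 1(ii) gives the upper bound. The first term of the lower bound is (9). If $d\le J$, the second term follows from Theorem 2(ii) with $\kappa=1$, after decreasing $c'$. If $d>J$, then $\ell\le L$ and it follows from (9).

In case (b), $L\le\log(2I)\le\kappa\ell$, so Theorem 1(i) gives the upper bound without Condition 2. Theorem 2(ii) gives $\mathfrak M\ge c_\kappa\sqrt{\ell/J}\ge c_\kappa\sqrt{L/(\kappa J)}$. Substituting this into Theorem 2(i) yields $\min\{1,\sqrt{dL/B}\}\le C_\kappa\mathfrak M$. ∎
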